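# Redundant and Indispensable Structure in Discrete Mean Field Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field methods approximate a target distribution by a product of cluster potentials. The known rules for discarding part of this structure are sufficient conditions derived from the mean field equations. We ask which parts can lower the global minimum of the Kullback-Leibler divergence, when the target ranges over the strictly positive distributions with given clusters and $q$-state variables. We give a necessary and sufficient condition, testable in polynomial time, for an arbitrary undirected structure to improve on naive mean field, on disjoint clusters, or on a transitive directed approximation. If the structure is a forest, the supremum of the gain is exactly $\log q$ times a packing number. For junction trees that have single-variable separators, or that use only edges of the target, we construct the unique smallest substructure with the same accuracy. Finally, a junction tree with clusters of at most $w$ variables that shares no edge with a $\pm1$ Boltzmann machine gains nothing over naive mean field if the largest eigenvalue of the weight matrix is at most $1/w$. This constant is sharp for every $w\ge2$.

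## 1 INTRODUCTION

Variational methods replace an intractable graphical model $P$ by the member $Q$ of a tractable class that minimises the Kullback-Leibler divergence $D(Q,P)$. In naive mean field, $Q$ is fully factorised. Structured approximations let $Q$ keep some dependencies (Saul and Jordan, 1996; Barber and Wiegerinck, 1999). Wiegerinck (2000) allowed arbitrary overlapping clusters, which need not occur in $P$. Every cluster costs computation, so one would like to know beforehand which ones are useless.

Wiegerinck (2000, section 4) gave a lemma for this purpose and pointed out that its conditions are only sufficient. Related simplifications appear in (Xing et al., 2003; Geiger et al., 2006; Koller and Friedman, 2009; Bouchard-Côté and Jordan, 2009). They are derived from the mean field equations, and we know of no converse to them. Here we pose the question for the global optimum. Given only the clusters of the target, which parts of $Q$ can lower the minimal divergence, and by how much?

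Two examples, justified in section 3, show what an answer must explain. First, let the target have the single edge $\{1,3\}$ and let $Q$ be the chain $1-2-3$. The mean field equations can have solutions that use both edges of the chain, yet the chain never beats naive mean field. Second, let the target have the edges $\{1,3\}$ and $\{2,4\}$ and let $Q$ be the chain $1-2-3-4$. The target now consists of two independent parts and shares no edge with $Q$. Nevertheless, for $q$-state variables the gain of the chain can be arbitrarily close to $\log q$.

In section 2 we define the value of a structure for strictly positive discrete targets. In section 3 we determine when an undirected structure can improve on a transitive directed approximation, such as naive mean field. In section 4 we find the smallest equally accurate substructure of a junction tree, provided that it has single-variable separators or uses only target edges. In section 5 we compute the worst-case cost of deleting edges from a forest. In section 6 we find, for Boltzmann machines, the sharp spectral threshold up to which a junction tree without target edges is useless.

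Our basic device is to condition on a variable and keep the best conditional. It underlies the bound on the gain from mixtures (Jaakkola and Jordan, 1998), and Jain et al. (2018) apply conditioning to disjoint copies of a target. Lee and Bareinboim (2020) use a similar device to remove observations from decision problems. In that setting a complete criterion is known for soluble diagrams (van Merwijk et al., 2022), with partial results beyond them (Carey et al., 2024). Those problems have no entropy term, and their criteria differ from ours.

## 2 FRAMEWORK

### 2.1 STRUCTURES AND TARGETS

The variables $x_i$, $i\in V=\{1,\dots,n\}$, take values in $\{0,\dots,q-1\}$, with $q\ge2$. A *structure* $\mathcal C$ is a family of subsets of $V$, called clusters, that contains all singletons and is closed under taking subsets. Its two-element clusters are the edges of a graph. The terms *$\mathcal C$-connected* and *$\mathcal C$-component of $U$* refer to the subgraph induced on the set in question. We write $\mathcal C[U]$ for the clusters contained in $U$.

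Let $L(\mathcal C)$ be the linear space of sums $\sum_{c\in\mathcal C}\varphi_c(x_c)$. Let $M(\mathcal C)$ be the closure of the set of distributions $Q\propto e^\varphi$ with $\varphi\in L(\mathcal C)$. A strictly positive $Q$ belongs to $M(\mathcal C)$ exactly when $\log Q\in L(\mathcal C)$. The following facts are obtained from the positive case by taking limits.

- **(M1)** If $Q\in M(\mathcal C)$ and $Q(x_T=a)>0$, then $Q(\cdot\,|\,x_T=a)\in M(\mathcal C[V\setminus T])$.
- **(M2)** Separation in the graph implies conditional independence under $Q\in M(\mathcal C)$. Moreover, $Q$ is a product over the $\mathcal C$-components $U$ of $V$, with factors in $M(\mathcal C[U])$.
- **(M3)** Given disjoint $\mathcal C$-connected sets, $M(\mathcal C)$ contains the uniform distribution on the states that are constant on each set and zero elsewhere. The same holds if the constants are restricted to $\{0,1\}$.

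We fix a second structure $\mathcal D$. A *target* is any distribution $P=e^{\psi-z_P}$ with $\psi\in L(\mathcal D)$. Minimising $D(Q,P)$ amounts to maximising

$$F_\psi(Q)=H(Q)+\langle\psi\rangle=z_P-D(Q,P).$$

Here $H$ is the entropy and $\langle\cdot\rangle$ the average under $Q$. We write $Q_S$ for the marginal on $S$ and $\langle\cdot\rangle_S$ for the conditional average given $x_S$. An *optimum* always means a global maximiser.

### 2.2 THE VALUE OF A STRUCTURE

The value of $\mathcal C$ over a compact class of distributions $\mathcal N$ is

$$\Gamma(\mathcal N)=\sup_{P}\Big[\min_{Q\in\mathcal N}D(Q,P)-\min_{Q\in M(\mathcal C)}D(Q,P)\Big],$$

where $P$ ranges over the targets.

Lower bounds will come from the following *cooling argument*. Let $\psi^0\le0$ have zero set $\Omega$, and suppose that $F_{\beta\psi^0}(Q_\beta)\ge h$ along a sequence $\beta\to\infty$. Then $H(Q_\beta)\ge h$ and $\langle\psi^0\rangle\ge(h-n\log q)/\beta$. So every limit point of $Q_\beta$ is supported on $\Omega$ and has entropy at least $h$.

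**Lemma 1.** *(i) Let $T\subseteq V$. Suppose that for every target, every state $a$ of $x_T$ and every $Q\in M(\mathcal C[V\setminus T])$, some member of $\mathcal N$ is at least as accurate as $\delta_a\otimes Q$. Then $\Gamma(\mathcal N)\le|T|\log q$.*

*(ii) Let $U_1,\dots,U_k$ be disjoint $\mathcal C$-connected sets. Let $\Omega$ consist of the states that are constant on each $\mathcal D$-component of each $U_j$ and zero outside the $U_j$. If all members of $\mathcal N$ supported on $\Omega$ are point masses, then $\Gamma(\mathcal N)\ge k\log q$.*

*Proof.* Part (i) follows from (M1) and the chain rule

$$F_\psi(Q)=H(Q_T)+\sum_aQ_T(a)\,F_\psi\big(\delta_a\otimes Q(\cdot|a)\big).$$

For (ii), let $-\psi^0$ count the non-zero variables outside the $U_j$ and the edges of the $\mathcal D[U_j]$ whose ends disagree. By (M3), the maximum of $F_{\beta\psi^0}$ over $M(\mathcal C)$ is at least $k\log q$. By cooling, its maximum over $\mathcal N$ has limit superior at most zero. ∎

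We also use a classical fact (see Gyárfás and Lehel, 1970). For a family of subtrees of a forest, the largest number of disjoint members equals the smallest number of vertices meeting all members.

## 3 COMPARISON WITH SIMPLER APPROXIMATIONS

Let $\prec$ be a strict partial order on $V$, and let $M(\prec)$ be the class of *transitive directed* approximations

$$Q(x)=\prod_iQ\big(x_i\,|\,\{x_j:j\prec i\}\big).$$

The empty order gives naive mean field. A disjoint union of total orders gives the disjoint clusters of (Xing et al., 2003). Placing one variable before all the others gives the stars studied, for continuous targets, by Sheng et al. (2025).

Call $v\in K$ a *leader* of $K$ if $v\prec u$ for all other $u\in K$. A *knot* is a non-empty $\mathcal C$-connected set none of whose $\mathcal D$-components has a leader. For naive mean field, this is a $\mathcal C$-connected set in which every variable has a target neighbour inside the set. Let $\nu$ be the largest number of disjoint knots and $\tau$ the smallest number of variables meeting all knots.

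**Theorem 1.** *For arbitrary $\mathcal C$, $\mathcal D$ and $\prec$,*

$$\nu\log q\le\Gamma(M(\prec))\le\tau\log q .$$

*In particular, $\mathcal C$ improves on $M(\prec)$ for some target if and only if a knot exists, and this can be decided in polynomial time. If $\mathcal C$ is a forest, then $\tau=\nu$. If $\mathcal C$ is a junction tree with clusters of at most $w$ variables, then $\tau\le w\nu$.*

*Proof.* For the lower bound, apply Lemma 1(ii) to $\nu$ disjoint knots. Suppose that $Q\in M(\prec)$ is supported on $\Omega$ and is not a point mass. Take $v$ minimal among the non-constant variables. It lies in a $\mathcal D$-component $K$ of one of the knots, and is not a leader of $K$. So some $u\in K\setminus\{v\}$ is not a descendant of $v$. Since the parents of $v$ are constant, $x_v$ is independent of $x_u$. But $x_v=x_u$ on $\Omega$, so $x_v$ is constant, a contradiction.

For the upper bound, we show by induction that every set $U$ containing no knot carries a directed graph $A_U$ with two properties.

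1. Every arc $u\to u'$ has $u\prec u'$, and its ends lie in the same $\mathcal D$-component of $U$.
2. For all $\psi\in L(\mathcal D[U])$ and $Q\in M(\mathcal C[U])$, some $Q'$ that factorises according to $A_U$ has $F_\psi(Q')\ge F_\psi(Q)$.

The empty set is trivial. If $U$ has several $\mathcal C$-components $U_j$, let $A_U$ be the union of the $A_{U_j}$. By (M2), $Q$ is a product of factors $Q_j$. With the other factors fixed, $F_\psi(Q)$ equals $F_{\psi_j}(Q_j)$ plus a constant, where $\psi_j\in L(\mathcal D[U_j])$ is the average of $\psi$ over those factors. By induction we can replace the factors one at a time.

If $U$ is $\mathcal C$-connected, one of its $\mathcal D$-components $K$ has a leader $v$. Form $A_U$ from $A_{U\setminus\{v\}}$ by adding arcs from $v$ to the rest of $K$. This preserves property 1.

Put $R=U\setminus K$, so that $\psi=\psi_K(x_K)+\psi_R(x_R)$. For each $a$ with $Q_v(a)>0$, apply the induction hypothesis to $Q(\cdot|x_v=a)$ and $\psi(a,\cdot)$. By property 1 the resulting distribution is a product $Q^a_K\otimes Q^a_R$ over $K\setminus\{v\}$ and $R$. Thus

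$$F_\psi(Q)\le H(Q_v)+\sum_aQ_v(a)\big[F_{\psi_K(a,\cdot)}(Q_K^a)+F_{\psi_R}(Q_R^a)\big].\tag{1}$$

The functional $F_{\psi_R}$ does not depend on $a$. Choose $b$ to maximise $F_{\psi_R}(Q_R^b)$, and set

$$Q'(x)=Q_v(x_v)\,Q_K^{x_v}(x_{K\setminus\{v\}})\,Q_R^b(x_R).$$

Then $Q'$ factorises according to $A_U$, and $F_\psi(Q')$ is at least the right hand side of (1). This completes the induction. Lemma 1(i), with $T$ meeting all knots, gives the upper bound.

The recursion that builds $A_V$ uses only the graphs and the order, and takes polynomial time. Either it stops at a knot or it finishes. If it finishes, then $\Gamma=0$, and the lower bound shows that no knot exists.

In a forest the knots are subtrees, so $\tau=\nu$. In a junction tree, the nodes whose clusters meet a given knot form a subtree, and disjoint subtrees come from disjoint knots. Hence at most $\nu$ clusters suffice to meet all knots. ∎

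We return to the examples of the introduction, comparing with naive mean field. In the second example, $\{1,2,3,4\}$ is a knot. More generally, if the target couples only second neighbours of a chain of $n$ variables, the knots are the intervals with at least four variables. The value of the chain is then $\lfloor n/4\rfloor\log q$.

In the first example there is no knot, so the chain is redundant. Now take $x_i=\pm1$ and $\psi=Jx_1x_3$ with $J>1$, and let $m=\tanh(Jm)>0$. Let $x_2$ be uniform, and given $x_2$ let $x_1$ and $x_3$ be independent with mean $mx_2$. This chain ties with the naive optimum. It is therefore optimal and solves the mean field equations, although it uses both edges. No rule that describes all solutions of those equations can remove these edges.

## 4 SIMPLIFYING JUNCTION TREES

### 4.1 THE EFFECTIVE STRUCTURE

In this section $\mathcal C$ is a junction tree, with empty separators allowed. Equivalently, its clusters are the cliques of a chordal graph (Lauritzen, 1996). We consider two cases.

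- **(a)** Every separator has at most one variable.
- **(b)** Every edge of $\mathcal C$ is an edge of $\mathcal D$.

Case (a) includes all forests and all families of disjoint clusters, whatever their relation to the target. Case (b) allows separators of any size.

A set is *convex* if it contains every chordless path of $\mathcal C$ between two of its elements (Farber and Jamison, 1986). The *hull* $\bar d$ is the smallest convex set containing $d$.

A non-empty $S\subseteq U$ is *closed in $U$* if it is $\mathcal C$-connected and is a union of $\mathcal D$-components of $U$. A $\mathcal C$-connected set is *locked* if no proper subset is closed in it. The maximal locked sets are called *blocks*. In case (b) they are simply the $\mathcal C$-components of $V$. The *effective structure* is

$$\mathcal E=\bigcup_{\text{blocks }B}\ \bigcup_{d\in\mathcal D[B]}\mathcal C[\bar d\,].$$

**Theorem 2.** *Assume (a) or (b), and let $\mathcal C'\subseteq\mathcal C$ be a structure. Then $\mathcal C'$ attains the same minimal divergence as $\mathcal C$ for every target if and only if $\mathcal E\subseteq\mathcal C'$. The maximal clusters of $\mathcal E$ can be computed in polynomial time from those of $\mathcal C$ and $\mathcal D$.*

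There are two reductions here. The restriction to hulls is a closed form of the simplification that Wiegerinck (2000) derives from the mean field equations. The restriction to blocks is the additional rule needed for completeness.

### 4.2 RESTRICTION TO HULLS

A set $S$ is convex exactly when the neighbours in $S$ of each $\mathcal C$-component of $V\setminus S$ form a cluster. Indeed, a chordless path can leave $S$ and return precisely through two non-adjacent neighbours of such a component. Summing out a component leaves a function of its neighbours. For convex $S$ and $Q\in M(\mathcal C)$ we therefore have collapsibility (Asmussen and Edwards, 1983):

$$Q_S\in M(\mathcal C[S]),\qquad\text{and if }Q>0,\quad\langle\varphi\rangle_S\in L(\mathcal C[S])\ \text{ for }\varphi\in L(\mathcal C).\tag{2}$$

We need one further property of hulls. Let $\sigma\subseteq\bar d$ be a cluster.

**(R)** Every $u\in\sigma\setminus d$ is adjacent to a $\mathcal C$-component of $\bar d\setminus\sigma$ that meets $d$.

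To see this, let $S$ consist of $d$, the components that meet $d$, and their neighbours in $\sigma$. All neighbours in $S$ of $\bar d\setminus S$ lie in $\sigma$. So $S$ is convex in $\bar d$, hence convex, and $S=\bar d$.

To detect an interaction on $\sigma$ we use the mixed difference

$$\Delta_\sigma f=\sum_{T\subseteq\sigma}(-1)^{|\sigma\setminus T|}f(1_T),$$

where the state $1_T$ is one on $T$ and zero elsewhere. It vanishes if $f$ is independent of some variable of $\sigma$. In particular it vanishes on $L(\mathcal C')$ when $\sigma\notin\mathcal C'$. Let $\Pi_Q$ denote the orthogonal projection onto $L(\mathcal C)$ for the inner product $\langle fg\rangle$.

**Lemma 2.** *For any junction tree $\mathcal C$, every optimum $Q$ is strictly positive and satisfies $\log Q=\Pi_Q\psi+\text{constant}$. If $f$ depends only on $x_d$, then $\Pi_Qf\in L(\mathcal C[\bar d\,])$, and for every maximal cluster $\sigma$ of $\mathcal C[\bar d\,]$,*

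$$\Delta_\sigma\Pi_Qf=\Delta_\sigma\langle f\rangle_\sigma .\tag{3}$$

*Proof.* Root the tree at a maximal cluster $c$, and write $Q$ as $Q_c$ times conditional tables, chosen arbitrarily at null states. With the tables fixed, $F_\psi=H(Q_c)+\langle g(x_c)\rangle$ for a finite function $g$. Optimality gives $Q_c\propto e^g>0$. This holds for every $c$, so $Q>0$.

For $\varphi\in L(\mathcal C)$, the derivative of $F_\psi$ along $Q_t\propto Qe^{t\varphi}$ at $t=0$ is the covariance of $\varphi$ and $\psi-\log Q$. It vanishes, which gives the projection formula.

Let $g$ be the projection of $f$ onto $L(\mathcal C[\bar d\,])$. For $\varphi\in L(\mathcal C)$, equation (2) gives $\langle(f-g)\varphi\rangle=\langle(f-g)\langle\varphi\rangle_{\bar d}\rangle=0$. Hence $g=\Pi_Qf$, and $\langle f\rangle_\sigma=\langle g\rangle_\sigma$.

Write $g=\sum_cg_c$ over the maximal clusters of the junction tree $\mathcal C[\bar d\,]$. For $c\ne\sigma$, the function $g_c$ omits a variable of $\sigma$, and $\langle g_c\rangle_\sigma$ depends only on a separator properly contained in $\sigma$. So both sides of (3) equal $\Delta_\sigma g_\sigma$. ∎

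### 4.3 RESTRICTION TO BLOCKS

Assume (a). Two consecutive edges of a chordless path lie in different maximal clusters, and all separators between those clusters consist of the shared variable. So each interior variable of a chordless path separates its ends. It follows that connected sets are convex, and that two connected sets have a connected or empty intersection.

**Lemma 3.** *Assume (a). The maximal locked subsets of any $U\subseteq V$ partition $U$. For every $\psi\in L(\mathcal D[U])$, some optimum in $M(\mathcal C[U])$ is a product over these subsets $B$, with factors in $M(\mathcal C[B])$.*

*Proof.* We use induction on $|U|$. There is nothing to prove if $U$ is locked. If $U$ is disconnected, we replace factors one at a time, as in Theorem 1.

Otherwise, let $S$ be a proper closed subset and put $R=U\setminus S$. For a locked $T\subseteq U$, the set $T\cap S$ is empty or closed in $T$. So $T$ lies in $S$ or in $R$. Moreover $\psi=\psi_S+\psi_R$, and

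$$F_\psi(Q)=F_{\psi_S}(Q_S)+\sum_aQ_S(a)F_{\psi_R}\big(Q(\cdot|a)\big).$$

By (2) and (M1), this is at most the sum of the maxima over $M(\mathcal C[S])$ and $M(\mathcal C[R])$. A product attains that sum, and induction applies to both factors. ∎

**Lemma 4.** *Assume (a), and let $U$ be locked. Suppose that under $Q\in M(\mathcal C)$ the state is almost surely constant on each $\mathcal D$-component of $U$. Then each variable of $U$ is almost surely a function of each other one.*

*Proof.* Fix $u\in U$, and let $S$ be the set of $v\in U$ such that $x_u$ is almost surely a function of $x_v$. It contains $u$ and is a union of $\mathcal D$-components. Let $z$ be an interior variable of a chordless path between $v,v'\in S$. Then $z\in U$, and $x_u=f(x_v)=f'(x_{v'})$ for suitable $f,f'$. Given $x_z$, these two quantities are equal and, by (M2), independent. So they are determined by $x_z$, and $z\in S$. Thus $S$ is closed in $U$, and $S=U$. ∎

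### 4.4 PROOF OF THEOREM 2

*Sufficiency.* Let $\mathcal C^\circ=\bigcup_B\mathcal C[B]$, which is again a junction tree. Some optimum lies in $M(\mathcal C^\circ)$. This follows from Lemma 3 in case (a), and in case (b) we have $\mathcal C^\circ=\mathcal C$. Blocks are convex, so the hull of $d$ in $\mathcal C^\circ$ is the union of the sets $\overline{d\cap B}$. Lemma 2, applied to $\mathcal C^\circ$, now places this optimum in $M(\mathcal E)$.

*Computation.* A hull is found by repeatedly adding a shortest path through an outside component between two of its non-adjacent neighbours. In case (a), the smallest closed set containing a given variable is found by alternately adding $\mathcal D$-components and taking the hull. Trying every variable implements the recursion of Lemma 3 in polynomial time. Finally, $\mathcal E$ is generated by the sets $c\cap\overline{d\cap B}$, with $c$ and $d$ maximal clusters of $\mathcal C$ and $\mathcal D$.

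*Necessity.* Suppose $\mathcal E\not\subseteq\mathcal C'$. Choose a maximal cluster $\sigma$ of $\mathcal E$ outside $\mathcal C'$, and let $B$ be its block. Then $|\sigma|\ge2$, and $\sigma$ is maximal in $\mathcal C[\bar d\,]$ whenever $d\in\mathcal D[B]$ and $\sigma\subseteq\bar d$. Since $M(\mathcal C')$ is compact, it suffices to find a target all of whose optima have $\Delta_\sigma\log Q\ne0$. Write $y_i=1[x_i=1]$ and $y_d=\prod_{i\in d}y_i$.

*Case (a).* Give the clusters $d\in\mathcal D[B]$ with $|d|\ge2$ distinct powers of two $a_d$, and put

$$\psi^0=\sum_da_d\Big(y_d-\frac1{|d|}\sum_{i\in d}y_i\Big)-\sum_{i\in B}1[x_i\ge2]-\sum_{i\notin B}1[x_i\ne0].$$

Then $\psi^0\le0$. Equality holds exactly for the states that are zero outside $B$, binary on $B$, and constant on each $\mathcal D$-component of $B$.

Take any convergent sequence $Q_\beta$ of optima for $\beta\psi^0$, with $\beta\to\infty$. By (M3) their objective is at least $\log2$. By cooling and Lemma 4, the limit is uniform on two states that are complementary on $B$. Lemma 2 gives

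$$\beta^{-1}\Delta_\sigma\log Q_\beta=\sum_{d:\ \sigma\subseteq\bar d}a_d\,\Delta_\sigma\langle y_d\rangle_\sigma .\tag{4}$$

Consider one term. The set $\bar d$ is connected, and by (a) each $\mathcal C$-component of $\bar d\setminus\sigma$ is adjacent to exactly one $u\in\sigma$. Let $S_u$ consist of $u$ and the components adjacent to it. By (R), every $S_u$ meets $d$. By (2) and (M2),

$$\langle y_d\rangle_\sigma=\prod_{u\in\sigma}\langle y_{d\cap S_u}\rangle_u .$$

Both binary values of $x_u$ have limiting probability $1/2$. On these values the factor for $u$ therefore tends to $y_u$ or to $1-y_u$. So (4) tends to a non-empty sum $\sum\pm a_d$ of distinct powers of two, which is not zero. As the sequence was arbitrary, all optima have $\Delta_\sigma\log Q\neq0$ once $\beta$ is large.

*Case (b).* If $|\sigma|=2$, the target $P\propto e^{y_\sigma}$ is its own unique optimum and we are done. Otherwise choose $d\in\mathcal D[B]$ with $\sigma\subseteq\bar d$. We take $\psi=\psi^0+\varepsilon f$, where $f$ depends only on $x_d$ and $\psi^0$ has terms only on single variables and on edges of $\mathcal C$. By (b) this defines a target $P_\varepsilon$.

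Since $\Pi_Q\psi^0=\psi^0$ and $\Delta_\sigma\psi^0=0$, Lemma 2 gives $\Delta_\sigma\log Q=\varepsilon\Delta_\sigma\langle f\rangle_\sigma$ for every optimum. As $\varepsilon\to0$ all optima tend to $P_0\in M(\mathcal C)$, because $D(Q,P_\varepsilon)\le D(P_0,P_\varepsilon)\to0$. So it is enough to arrange that $\Delta_\sigma\langle f\rangle_\sigma\ne0$ under $P_0$.

By (R), each $u\in\sigma\setminus d$ has a neighbour $u'$ in a component $R$ of $\bar d\setminus\sigma$ that meets $d$. Fix one such choice, and let $\sigma_R$ be the set of $u$ assigned to $R$. For each component used, pick $r\in d\cap R$. Put

$$f=y_{\sigma\cap d}\prod_Ry_r,\qquad\psi^0=\sum_R\Big(hy_r+\sum_{u\in\sigma_R}y_uy_{u'}-\beta\sum_{\{i,j\}\in\mathcal C[R]}1[x_i\ne x_j]\Big).$$

As $\beta\to\infty$ each $R$ acts as a single variable. Under $P_0$,

$$\langle f\rangle_\sigma\to y_{\sigma\cap d}\prod_R\rho\Big(h+\sum_{u\in\sigma_R}y_u\Big),\qquad\rho(t)=\frac{e^t}{e^t+q-1}.$$

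The mixed difference of this limit is the product of the forward differences of $\rho$ at $h$, of orders $|\sigma_R|$. As $h\to-\infty$, the difference of order $k$ is asymptotic to $e^h(e-1)^k/(q-1)>0$. We choose $h$ sufficiently negative, then $\beta$ large, then $\varepsilon>0$ small. ∎

### 4.5 COPIED POTENTIALS

The same proof decides, in case (a), when pairwise potentials may be copied from the target as in (Saul and Jordan, 1996). For a pairwise target, the edges of $\mathcal E$ are those on the chordless paths that join the ends of a target edge within a block.

**Corollary.** *Assume (a) and let $\mathcal D$ be pairwise. Call an edge $e$ of $\mathcal E$ plain if it lies on no such path other than $e$ itself. Every target has an optimum in $M(\mathcal E)$ whose potentials on all plain edges equal those of the target, up to single-variable terms. For every other edge of $\mathcal E$, there is a target for which no optimum copies the potential on that edge.*

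*Proof.* In the sufficiency proof, the only term of $\sum_d\Pi_Q\psi_d$ with an interaction on a plain edge $e$ is $\Pi_Q\psi_e=\psi_e$. For any other edge, (4) shows that $\beta^{-1}\Delta_e(\log Q_\beta-\beta\psi^0)$ tends to a non-empty sum $\sum_{d\ne e}\pm a_d$, which is not zero. ∎

## 5 DELETING EDGES FROM A FOREST

For forests we can also compute the cost of going below the effective structure.

**Theorem 3.** *Let $\mathcal C$ be a forest, let $\mathcal D$ be arbitrary, and obtain $\mathcal C'$ from $\mathcal C$ by deleting edges. Let $k$ be the largest number of disjoint locked sets that each contain a deleted edge. Then $\Gamma(M(\mathcal C'))=k\log q$.*

*Proof.* The locked sets that contain a deleted edge are subtrees, so a set $T$ of $k$ variables meets them all. By Lemma 3, every target on $V\setminus T$ has an optimum that uses no deleted edge. Lemma 1(i) gives the upper bound.

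For the lower bound, apply Lemma 1(ii) to $k$ disjoint sets of this kind. Let $Q\in M(\mathcal C')$ be supported on $\Omega$, and let $\{u,v\}$ be a deleted edge in one of the sets. Then $x_u$ and $x_v$ are independent. By Lemma 4, $x_u$ is also a function of $x_v$, so it is constant. By the same lemma, all variables in the set are constant. ∎

In particular, a single edge of a forest is worth exactly $\log q$ if it lies within a block, and nothing otherwise.

## 6 WEAK COUPLINGS

The lower bounds in Theorems 1 and 3 use strong couplings. We now ask how strong the couplings must be before a structure without target edges can help. Let $x_i=\pm1$ and $\psi(x)=\frac12x^{\top}Jx+h^{\top}x$, where $J$ is symmetric with zero diagonal.

We consider directed approximations $Q=\prod_jQ(x_j|x_{\pi_j})$, with the variables numbered so that $\pi_j\subseteq\{1,\dots,j-1\}$. The sets $\{j\}\cup\pi_j$ are called families. Every junction tree has this form, with each family contained in a cluster.

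**Theorem 4.** *Let $w\ge2$. Suppose that every family has at most $w$ variables, and that $J_{ij}=0$ whenever $i$ and $j$ share a family. If $\lambda_{\max}(J)\le1/w$, then the product $\bar Q$ of the marginals of $Q$ satisfies $D(\bar Q,P)\le D(Q,P)$.*

*Conversely, for every $\lambda\in(1/w,1]$ there are a target with $\lambda_{\max}(J)=\lambda$ and a junction tree with maximal clusters of size $w$ that share no edge, such that the junction tree strictly improves on naive mean field.*

*Proof.* By continuity we may assume $Q>0$. Let $m_i$ be the conditional mean of $x_i$ given the other variables $x_{-i}$, and let $\bar m=\langle m\rangle=\langle x\rangle$. If $J_{ij}\ne0$, then $m_i$ does not depend on $x_j$. Hence $\langle x_ix_j\rangle=\langle m_ix_j\rangle=\langle m_im_j\rangle$, and

$$\langle\psi(x)\rangle=\langle\psi(m)\rangle.\tag{5}$$

Let $s(m)$ be the entropy of independent variables with means $m$. Its Hessian is at most $-\mathrm{Id}$. With $I$ denoting mutual information and $I_j=I(x_j;x_{<j})$, we have

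$$s(\bar m)-H(Q)=\sum_jI_j,\qquad s(\bar m)-\langle s(m)\rangle=\sum_iI(x_i;x_{-i}).$$

The chain rule gives

$$I(x_i;x_{-i})=I_i+\sum_{j>i}I\big(x_i;x_j\,|\,\{x_l:l<j,\ l\ne i\}\big).$$

The term for $j$ is zero unless $i\in\pi_j$, and it never exceeds $I_j$. Thus $\sum_iI(x_i;x_{-i})\le w\sum_jI_j$. (For $w=n$ this is the known comparison between total and dual total correlation; see Austin, 2020.) Together with (5), it yields

$$F_\psi(Q)\le\Big(1-\frac1w\Big)s(\bar m)+\Big\langle\frac{s(m)}w+\psi(m)\Big\rangle.$$

If $\lambda_{\max}(J)\le1/w$, the function $s/w+\psi$ is concave. Jensen's inequality then bounds the right hand side by $s(\bar m)+\psi(\bar m)=F_\psi(\bar Q)$.

For the converse, take a central cluster $c=\{1,\dots,w\}$. For each $i\in c$, add $k$ variables $(i,1),\dots,(i,k)$, with clusters $(c\setminus\{i\})\cup\{(i,l)\}$. These clusters form a junction tree.

The target has $h=0$ and consists of $w$ independent groups $\{i,(i,1),\dots,(i,k)\}$. On each group put $J=\lambda(\mathrm{Id}-uu^{\top})$, with $u=(1,-1,\dots,-1)^\top$. This matrix has zero diagonal and largest eigenvalue $\lambda$. No cluster contains two members of one group. Since $\lambda\le1$, the naive objective $s+\psi$ is concave and even, so its maximum is $n\log2$.

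Now let $Q(x_c)=2^{-w}(1+t\prod_{j\in c}x_j)$. Given $x_c$, let the other variables be independent, where $x_{(i,l)}$ has mean $(t/k)\prod_{j\in c\setminus\{i\}}x_j$. Then $\langle x_ix_{(i,l)}\rangle=t^2/k$, and $\langle x_{(i,l)}x_{(i,l')}\rangle=t^2/k^2$ for $l\neq l'$. Consequently

$$\langle\psi\rangle=\frac{w\lambda(k+1)}{2k}\,t^2,\qquad H(Q)=n\log2-\frac{k+w}{2k}\,t^2+O(t^4).$$

Since $w\lambda>1$, we have $w\lambda(k+1)>k+w$ for large $k$. Then $F_\psi(Q)>n\log2$ for small $t\ne0$. ∎

In these examples the naive objective is still concave. So structure that is absent from the target can help before naive mean field develops several optima.

## 7 DISCUSSION

We have shown that the mean field equations do not reveal all redundant structure. For junction trees with single-variable separators, one further rule, the restriction to blocks, makes the simplification complete. For junction trees built on target edges, the restriction to hulls is already complete. For an arbitrary undirected structure, knots decide whether anything can be gained over naive mean field, disjoint clusters or any other transitive directed approximation.

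We have not determined the smallest equally accurate substructures of a general junction tree, and Theorem 2 can fail when neither (a) nor (b) holds. Take the clusters $\{1,2,4\}$ and $\{2,3,4\}$, and a target with the edges $\{1,3\},\{1,4\},\{2,4\},\{3,4\}$. The whole set is locked and is the hull of $\{1,3\}$, so $\mathcal E=\mathcal C$. Yet Theorem 1, with $4\prec1,2,3$, shows that the star centred at variable 4 is equally accurate. A general criterion must therefore allow the block rule to be applied after conditioning on part of a separator.

All our statements concern the global optimum. A redundant cluster may still change which local optimum an iterative algorithm reaches, and we have not studied that effect.
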